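\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\overline{\tau}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\Large\sc Bahadur--Kiefer laws for functionals of Gaussian processes observed continuously or at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\small\begin{minipage}{12.5cm}
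We find the exact order and the limit law, both pointwise and uniform, of the Bahadur remainder for a functional of a stationary Gaussian process observed on $[0,T]$. No regularity of the paths is assumed. Kiefer's exponent $3/4$ is replaced by $1$, up to factors given by two explicit integrals. For differentiable processes the pointwise and uniform orders are $\sqrt{\log T}/T$ and $\log T/T$, and Kiefer's term reappears at the sampling step $\log T/\sqrt T$.
\end{minipage}}
\end{center}

\section{Introduction}

We study the size of the error in the Bahadur representation of sample quantiles. Write $F$, $f$ and $\xi(p)$ for the common distribution function, density and quantile of order $p$ of the observations, and $\widehat F$, $\widehat\xi(p)$ for the sample versions. The Bahadur--Kiefer process is
$$
R(p)=F(\widehat\xi(p))-p+\widehat F(\xi(p))-p .
$$
If $F$ is $\mathcal C^2$ and $f>0$ near $\xi(p)$, Taylor's formula gives
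$$
\widehat\xi(p)-\xi(p)=\frac{p-\widehat F(\xi(p))}{f(\xi(p))}+\frac{R(p)}{f(\xi(p))}+O\big((F(\widehat\xi(p))-p)^2\big).
$$

For $n$ independent observations, Bahadur (1966) showed that $R(p)$ is negligible. Kiefer (1967, 1970) found its exact behaviour:
\begin{equation}\label{kiefer}
n^{3/4}R(p)\tod |G(p)|^{1/2}\mathcal N,\qquad
\frac{n^{3/4}}{\sqrt{\log n}}\sup_p|R(p)|\tod\sup_p|G(p)|^{1/2},
\end{equation}
where $G$ is a Brownian bridge and $\mathcal N$ is an independent standard normal variable. Linear processes were studied by Ho and Hsing (1996), Wu (2005) and Kulik (2007). Functionals of Gaussian sequences were studied by Cs\"org\H{o}, Szyszkowicz and Wang (2006) and by Coeurjolly (2008a), whose aim was inference from a finely sampled path.

Our starting point is Coeurjolly (2008b). Following Ghosh (1971), he proves for a functional of a Gaussian sequence that the remainder is $\oP(r_n)$, where $r_n$ bounds the linear term. His calculation suggests much more, namely a remainder of order $r_n^2$. It does so through a series $\sum_j\kappa_j^2/j!$ formed from the Hermite coefficients of a point mass. This series in fact diverges, in agreement with \eqref{kiefer}. His theorem is unaffected, since Parseval's identity gives all that its proof needs. In continuous time, however, the $j$-th term acquires the weight $\int\rho^j$, where $\rho$ is the correlation function, and the series may converge. One is led to ask when the remainder really is as small as the square of the linear term, and what it is otherwise.

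In continuous time, the first-order theory and the relevant variances are classical. Berman (1969, 1970) studied local times and occupation times; see also Kratz (2006). Castellana and Leadbetter (1986) showed that the density of an irregular process can be estimated at rate $\sqrt T$. For differentiable processes the variance has an extra logarithm (Sk\"old and H\"ossjer, 1999). We know of no counterpart of \eqref{kiefer}. The time-dependent quantiles of Kevei and Mason (2016) concern independent copies of a process, whereas we observe one path.

We obtain both laws in \eqref{kiefer} assuming nothing but continuity of $\rho$ near the origin. They give necessary and sufficient conditions for the remainder to be of order $1/T$, and for the Bahadur--Kiefer process to have a functional limit. We also describe the transition towards \eqref{kiefer} under discrete sampling. The main tool is a Gaussian approximation that holds simultaneously for all difference quotients of the empirical process, down to the scale $T^{-1/2}$. It needs no mixing, so it covers long memory and processes with analytic paths. Section~\ref{sec-result} states the results and Section~\ref{sec-proofs} proves them.

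\section{Main results}\label{sec-result}

Let $\{Y(t)\}_{t\in\RR}$ be a measurable, centered, stationary Gaussian process with variance $1$ and continuous correlation function $\rho$. We assume that $\rho$ is $\mathcal C^\infty$ on some half-line $(t_0,\infty)$ and that, for some $\alpha>0$,
\begin{equation}\label{hyporho}
\rho^{(j)}(t)=O(t^{-\alpha})\quad\text{as }t\to+\infty,\text{ for each }j\ge0 .
\end{equation}
Examples are the Ornstein--Uhlenbeck process, fractional Gaussian noise, and the Mat\'ern, Cauchy, squared exponential and sinc covariances.

Given a function $g$, let $F$ and $\xi$ refer to $g(Y(0))$, and put
$$
\widehat F(u)=\frac1T\int_0^T\one_{\{g(Y(t))\le u\}}\,dt,\qquad \widehat\xi(p)=\inf\{u:\widehat F(u)\ge p\}.
$$
We write $R_T$ for the corresponding process $R$. Fix $\cP=[p_0,p_1]$ with $0<p_0<p_1<1$. The following is the interval version of the assumption in Coeurjolly (2008b).

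\medskip
\noindent\textbf{Assumption A.} The function $g$ is continuous. There is an open interval $\mathcal V\supset[\xi(p_0),\xi(p_1)]$ whose preimage consists of $L$ disjoint open intervals, each mapped by $g$ onto $\mathcal V$ as a $\mathcal C^1$-diffeomorphism.
\medskip

For $p\in F(\mathcal V)$, let $y_1(p)<\dots<y_L(p)$ be the solutions of $g(y)=\xi(p)$. They are $\mathcal C^1$ with nonvanishing derivatives. With $\phi$ the standard normal density, set
$$
\nu(p)=\sum_{i=1}^L\phi(y_i(p))\,y_i'(p)^2 .
$$
For $g(y)=y$ this is $1/\phi(\xi(p))$.

Let $H_j$ be the Hermite polynomials, with $\E H_j(Y(0))^2=j!$. The Hermite rank of a function $a$ is the least $j\geq 0$ with $\E[a(Y(0))H_j(Y(0))]\neq0$. Let $c_j(p)$ be these coefficients for $a=\one_{\{g\le\xi(p)\}}-p$, and let $\tb$ be the smallest rank of this function as $p$ ranges over $F(\mathcal V)$. When $\alpha\tb>1$, let $G$ be the continuous centered Gaussian process with
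$$
\E\,G(p)G(p')=\sum_{j\ge\tb}\frac{c_j(p)c_j(p')}{j!}\int_\RR\rho(s)^j\,ds .
$$
Let $\mathcal N$ be a standard normal variable independent of $G$. The local behaviour of $Y$ enters through
\begin{equation}\label{defv}
v(\lambda)=\frac{2\lambda}{\pi}\int_0^1e^{-\lambda^2(1-\rho(s))}ds,\qquad
\Lambda_T=\int_1^{\sqrt T}v(\lambda)\frac{d\lambda}\lambda,\qquad
\Theta_T=\int_1^{\sqrt T}\sqrt{2v(\lambda)}\,\frac{d\lambda}\lambda .
\end{equation}
Condition \eqref{hyporho} and Assumption A are in force throughout.

\begin{theorem}\label{th-point}
Let $\alpha\tb>1$ and $p\in\cP$. As $T\to+\infty$:

$(i)$ If $\Lambda_\infty<\infty$, then $G$ is differentiable in mean square and $TR_T(p)\tod G(p)G'(p)$.

$(ii)$ If $\Lambda_\infty=\infty$, then
$$
\frac{T}{\sqrt{\Lambda_T}}\,R_T(p)\tod\sqrt{\nu(p)}\;G(p)\,\mathcal N .
$$
\end{theorem}

\begin{theorem}\label{th-unif}
Let $\alpha\tb>1$. As $T\to+\infty$:

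$(i)$ If $\Theta_\infty<\infty$, then $G$ has $\mathcal C^1$ paths and $TR_T\tod GG'$ for the uniform norm on $\cP$.

$(ii)$ If $\Theta_\infty=\infty$, then
$$
\frac{T}{\Theta_T}\sup_{p\in\cP}|R_T(p)|\tod\sup_{p\in\cP}\sqrt{\nu(p)}\,|G(p)| .
$$
\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha\tb>1$. The limits above are almost surely nonzero, and the following hold.

$(i)$ In all cases, $R_T(p)=\OP(\sqrt{\log T}/T)$ and $\sup_\cP|R_T|=\OP(\log T/T)$.

$(ii)$ $R_T(p)=\OP(1/T)$ if and only if $\int_0^1(1-\rho(s))^{-1/2}ds<\infty$.

$(iii)$ Some deterministic normalization of $R_T$ converges in law, for the uniform norm, to a nonzero continuous process if and only if $\Theta_\infty<\infty$.

$(iv)$ If $Y$ is differentiable in mean square, both bounds in $(i)$ are attained. More precisely, $\Lambda_T\sim\kappa\log T$ and $\Theta_T\sim\sqrt\kappa\,\log T$, where $\kappa=(2\pi|\rho''(0)|)^{-1/2}$.
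\end{corollary}

\begin{remark}
The condition in $(ii)$ is Berman's condition for the local time to have a finite second moment. Both $\Lambda_\infty$ and $\Theta_\infty$ are finite if $1-\rho(s)\ge c|s|^{2H}$ near $0$ for some $H<1$. Rough paths therefore give a smaller remainder than smooth ones. The two criteria differ. If $1-\rho(s)\asymp s^2\log^{2b}(1/s)$ with $b>0$, then $v(\lambda)\asymp\log^{-b}\lambda$, so that $\Lambda_\infty<\infty$ exactly when $b>1$, and $\Theta_\infty<\infty$ exactly when $b>2$.
\end{remark}

The next result concerns ordinary sample quantiles. Its limits contain both Kiefer's term and the continuous-time term.

\begin{theorem}\label{th-mesh}
Let $\alpha\tb>1$ and let $Y$ be differentiable in mean square. Build $R_T$ from the sample $g(Y(\Delta)),\dots,g(Y(n\Delta))$, where $T=n\Delta\to\infty$ and $\Delta\sqrt T/\log T\to\gamma\in[0,\infty)$. Put
$$
S(p)=\big(\gamma\,|G(p)|+\kappa\,\nu(p)\,G(p)^2\big)^{1/2}.
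$$
Then
$$
\frac{T}{\sqrt{\log T}}\,R_T(p)\tod S(p)\,\mathcal N\quad(p\in\cP),\qquad
\frac{T}{\log T}\sup_\cP|R_T|\tod\sup_\cP S .
$$
\end{theorem}

Finally, we return to continuous observation and allow long memory.

\begin{theorem}\label{th-long}
Let $\alpha\tb<1$, and put $r_T=T^{-\alpha\tb/2}$ and $\overline H_j=T^{-1}\int_0^TH_j(Y(t))dt$. Then
$$
\sup_{p\in\cP}\Big|R_T(p)-c_{\tb}(p)\,c_{\tb}'(p)\big(\overline H_{\tb}/\tb!\big)^2\Big|=\oP(r_T^2).
$$
\end{theorem}

\begin{remark}
If $\rho(t)\sim t^{-\alpha}$, then $\overline H_{\tb}/r_T$ converges to a Hermite variable (Taqqu, 1979), and $R_T/r_T^2$ has a functional limit. For sequences, the bound of Coeurjolly (2008a) reaches $r_n^2$, up to logarithms, only when $\alpha\tb\le2/3$. We do not treat the boundary case $\alpha\tb=1$, nor almost sure rates.
\end{remark}

\section{Proofs}\label{sec-proofs}

The letters $C,c$ denote positive constants independent of $T$. Put $h=T^{-1/2}$ and $\sigma(s)^2=2(1-\rho(s))$. Fix an integer $m\ge\tb$ with $\alpha m\ge9$.

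We use Dudley's entropy bound, Gaussian concentration and the Sudakov--Fernique inequality. We also use the Marcus--Shepp theorem: a Gaussian process has a continuous version if its increments are dominated in $L^2$ by those of a continuous Gaussian process. These can be found in Ledoux and Talagrand (1991). Two further results are quoted.

\begin{itemize}
\item[(BM)] If $a\in L^2(\phi)$ has rank at least $j\ge1$ and $\int|\rho|^j<\infty$, then $T^{-1/2}\int_0^Ta(Y(t))dt$ is asymptotically centered normal, with variance $\int_\RR\E[a(Y(0))a(Y(s))]ds$. See Breuer and Major (1983) and, for continuous time, Campese, Nourdin and Nualart (2020).
\item[(DRZ)] If $X_1,\dots,X_N$ are centered and jointly Gaussian, and $\E X_iX_j=\log\frac{N}{|i-j|\vee1}+O(1)$ uniformly, then $\E\max_iX_i\sim\sqrt2\log N$. See Ding, Roy and Zeitouni (2017).
\end{itemize}

\subsection{Auxiliary lemmas}

The process $Y$ need not be strongly mixing. The first lemma shows that groups of boundedly many times nevertheless decorrelate uniformly. Divided differences are used in this way for zeros of smooth processes; see Ancona and Letendre (2021). Write $Y(\mu)=\int Yd\mu$.

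\begin{lemma}\label{atoms}
Let $\mu,\mu'$ be signed measures with at most $k$ atoms each, carried by intervals $J,J'$. For every smooth function $u$,
\begin{equation}\label{dual}
\Big|\int u\,d\mu\Big|\le C_k\|u\|_{\mathcal C^k(J)}\|Y(\mu)\|_2 .
\end{equation}
If $J$ and $J'$ are at distance $D\ge t_0+1$, then
\begin{equation}\label{mix}
|\E\,Y(\mu)Y(\mu')|\le C_kD^{-\alpha}\|Y(\mu)\|_2\|Y(\mu')\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{dual} in each variable of $\rho(t-s)$ gives \eqref{mix}. We prove \eqref{dual} by induction on $k$, the case $k=1$ being clear.

Suppose that two consecutive atoms are more than $D_k$ apart, and split $\mu=\mu_1+\mu_2$ at this gap. For $D_k$ large, \eqref{mix} at order $k-1$ bounds the correlation of the two parts by $1/2$. Hence $\|Y(\mu_1)\|_2+\|Y(\mu_2)\|_2\le2\|Y(\mu)\|_2$, and the induction hypothesis applies.

Otherwise, by stationarity, we may assume that the atoms $t_1,\dots,t_k$ lie in $[0,kD_k]$. Write $\mu=\sum_ja_j[t_1,\dots,t_j]$ in the basis of divided differences. Each divided difference of $u$ is bounded by $\|u\|_{\mathcal C^k(J)}$, so it suffices to prove $\sum a_j^2\le C\|Y(\mu)\|_2^2$.

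Divided differences extend continuously to coinciding nodes. They remain linearly independent there, because they act triangularly on monomials. Their Fourier transforms are thus linearly independent entire functions. The spectral measure has no atoms, since $\rho\to0$. Restrict it to a compact interval of positive mass. The Gram matrix of the Fourier transforms for this restriction is positive definite and continuous in $(t_1,\dots,t_k)$. By compactness its least eigenvalue is bounded below, as required.
\end{proof}

Taking $u(t)=t$ and $u=1$ in \eqref{dual}, and using $\rho\to0$, we get
\begin{equation}\label{nondeg}
\sigma(s)\ge c\,(|s|\wedge1),\qquad\inf\rho>-1 .
\end{equation}
Now take for $u$ a bump of width $\delta$. If $l$ times are at least $\delta\le1$ apart, the covariance matrix of the corresponding values of $Y$ has least eigenvalue at least $c_l\delta^{2l}$. Their joint density is therefore at most $C_l\delta^{-l^2}$.

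The next lemma is a variant of the moment bound of Taqqu (1977). We need $L^{1+\eta}$ norms in place of $L^2$ norms.

\begin{lemma}\label{weak}
Given $k$ and $\eta>0$, there are $\varepsilon_0,C>0$ with the following property. Let $X_1,\dots,X_n$ be jointly Gaussian centered vectors of total dimension at most $k$, and let $0<\varepsilon_i\le\varepsilon_0$. Suppose that, for $i\neq j$, all correlations between linear forms of $X_i$ and of $X_j$ are at most $\varepsilon_i\wedge\varepsilon_j$. If $F_i(X_i)\in L^2$ is orthogonal to the polynomials in $X_i$ of degree less than $r_i$, where $0\le r_i\le m$, then
$$
\Big|\E\prod_iF_i(X_i)\Big|\le C\prod_i\varepsilon_i^{r_i/2}\|F_i(X_i)\|_{1+\eta}.
$$
\end{lemma}

\begin{proof}
We may assume that each $X_i$ is standard. Write the cross-covariances as $\sqrt{\varepsilon_i\varepsilon_j}\,\Sigma_{ij}$ with $\|\Sigma_{ij}\|\le1$. For $0\le z_i\le\sqrt{\varepsilon_i}$, let $\varphi_z$ be the Gaussian density with the same marginals and with cross-covariances $z_iz_j\Sigma_{ij}$. Put $\Psi(z)=\int\varphi_z\prod F_i$.

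We have $\partial_{z_i}\varphi_z=\sum_{j\ne i}z_j\langle\nabla_i,\Sigma_{ij}\nabla_j\rangle\varphi_z$, and at $z_i=0$ the variable $x_i$ factors out of $\varphi_z$. Hence $\partial_{z_i}^l\Psi=0$ on $\{z_i=0\}$ for $l<r_i$. Taylor's formula in each variable gives
$$
|\Psi(z)|\le\prod_i z_i^{r_i}\,\sup|\partial_{z_1}^{r_1}\cdots\partial_{z_n}^{r_n}\Psi|.
$$
For any $\eta'>0$, this derivative of $\varphi_z$ is at most $Ce^{\eta'|x|^2}\varphi_0(x)$ once $\varepsilon_0$ is small. H\"older's inequality in each $x_i$ completes the proof.
\end{proof}

Let $\mathcal A_T$ be the class of functions $a$ of Hermite rank at least $m$ such that
$$
|a(x)|\le A(x)+(1+|x|)^m\quad\text{for some $A$ with}\quad0\le A\le\sqrt T,\quad\int_\RR A(x)\,dx\le1 .
$$

\begin{lemma}\label{local}
Let $a\in\mathcal A_T$, let $J$ be a unit interval, and put $V=\int_J(1+|a(Y(t))|)dt$. There is an absolute constant $c_0>0$ such that
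$$
\E V\le C,\qquad\E V^2\le C\log T,\qquad\E V^k\le C_kT^{k/2-1-c_0\sqrt k}\quad(k\ge3).
$$
\end{lemma}

\begin{proof}
The polynomial part has bounded moments, so we may take $V=\int_JA(Y(t))dt$. The first bound is clear. The second follows from $\E[A(Y(s))A(Y(t))]\le C\min(\sqrt T,|t-s|^{-1})$, a consequence of \eqref{nondeg}.

Let $k\ge64$, $l=\lfloor\sqrt k\rfloor$ and $\delta=T^{-1/(4l)}$, and write $\E V^k$ as an integral over $J^k$. If some $l$ of the $k$ times are $\delta$-separated, the integrand is at most $CT^{(k-l)/2}\delta^{-l^2}$. Otherwise all the times lie within $\delta$ of at most $l-1$ of them. Such configurations have measure at most $C\delta^{k-l+1}$, and the integrand is at most $T^{k/2}$. Hence
$$
\E V^k\le C_kT^{k/2-(l-1)/4}\le C_kT^{k/2-1-\sqrt k/16}.
$$
For $3\le k<64$, interpolate between $k=2$ and $k=64$.
\end{proof}

\begin{lemma}\label{quad}
For $a,b\in\mathcal A_T$ let
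$$
Q=\frac1T\int_0^T\!\!\int_0^T\rho(t-s)\,a(Y(s))\,b(Y(t))\,ds\,dt .
$$
There is $c_1>0$ such that $\|Q-\E Q\|_q\le C_qT^{-c_1/\sqrt q}$ for every even $q\ge2$, uniformly in $a$ and $b$.
\end{lemma}

\begin{proof}
Put $\theta=(\alpha\wedge1)/2$, $c_1=\min(\theta/7,c_0/5)$ and $B=T^{c_1/\sqrt q}$. We may assume $T$ large. Every variable $\Xi$ to which we apply Lemma~\ref{weak} has $\|\Xi\|_2\le CT^q$. By interpolation,
\begin{equation}\label{interp}
\|\Xi\|_{1+\eta}\le CT^{\eta'}(1+\E|\Xi|),
\end{equation}
where $\eta'$ can be made as small as we wish, given $q$, by the choice of $\eta$.

By Lemma~\ref{weak}, the part of $\E Q$ coming from $|t-s|>B$ is $O(T^{2\eta'}B^{1-\alpha m})=O(B^{-1})$. It is therefore enough to show that
\begin{equation}\label{moment}
T^{-q}\int_{[0,T]^{2q}}\prod_{i=1}^q|\rho(t_i-s_i)|\;\Big|\E\prod_{i=1}^qW(s_i,t_i)\Big|\le CB^{-q},
\end{equation}
where
$$
W(s,t)=a(Y(s))b(Y(t))-\one_{\{|t-s|\le B\}}\E[a(Y(s))b(Y(t))].
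$$

Order the $2q$ times and cut them into clusters at every gap longer than $B$. Each centered factor $W$ has both its times in one cluster, and every other factor is a product. Thus $\prod W=\prod_e\Xi_e$, where $\Xi_e$ depends only on the values of $Y$ in cluster $e$. Let $D_e>B$ be the distance from $e$ to the nearest other cluster. By \eqref{mix}, Lemma~\ref{weak} applies with $\varepsilon_e=CD_e^{-\alpha}$. (It is not needed if there is only one cluster.) Small clusters provide the following factors.
\begin{itemize}
\item A cluster with one time has rank at least $m$. It provides $D_e^{-\alpha m/2}\le B^{-4}D_e^{-1/2}$.
\item A cluster $\{s_i,t_i\}$ is centered. It provides $D_e^{-\theta}$.
\item In any other cluster with two times, each time has its partner outside. The square root of one corresponding factor $|\rho|$ provides $CD_e^{-\theta}$. No factor $|\rho|$ is used more than twice.
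\end{itemize}
Set $\theta_e=1/2$, $\theta$ or $0$ according as $e$ has one, two or more times.

Fix the ordered partition of the indices into clusters, and fix the integer part $z_e$ of the first time of each cluster. Then $D_e\ge c\min_{e'\ne e}|z_e-z_{e'}|$. A cluster of $k$ times lies in an interval $J_e$ of length $2qB+1$. By H\"older's inequality, the integral of $1+\E|\Xi_e|$ over these times is at most
$$
C\,\E\Big(\int_{J_e}(1+|a|+|b|)(Y(t))\,dt\Big)^k\le CB^k\sup\E V^k ,
$$
with $V$ as in Lemma~\ref{local}.

We now sum over the $z_e$. Each spacing between consecutive $z_e$ is charged by at most its two adjacent clusters, so it carries an exponent at most $1$. Summing one spacing at a time gives
$$
\sum_z\prod_e\Big(\min_{e'\ne e}|z_e-z_{e'}|\Big)^{-\theta_e}\le C(\log T)^{2q}\prod_eT^{1-\theta_e}.
$$
Allot the share $T^{-k/2}$ of $T^{-q}$ to a cluster of $k$ times. By Lemma~\ref{local}, this cluster contributes at most a constant times
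$$
B^{-3}\quad(k=1),\qquad T^{-\theta}B^2\log T\quad(k=2),\qquad B^kT^{-c_0\sqrt k}\quad(3\le k\le2q).
$$
By the choice of $c_1$, each of these is $O(B^{-2k})$. The left side of \eqref{moment} is thus at most $CB^{-4q}T^{2q\eta'}(\log T)^{2q}$, which proves \eqref{moment}.
\end{proof}

\subsection{A Gaussian approximation}

Fix a compact interval $\cP'\subset F(\mathcal V)$ with $\cP$ in its interior. Levels $y$ will range over a fixed compact interval containing all the $y_i(\cP')$ in its interior. Let $\psi_y$ be $\one_{(-\infty,y]}$ minus its projection in $L^2(\phi)$ on the polynomials of degree at most $m$, and put
$$
\beta_T(y)=\frac1{\sqrt T}\int_0^T\psi_y(Y(t))\,dt,\qquad G_T(p)=\sqrt T\big(\widehat F(\xi(p))-p\big).
$$
Since $\mathbb P(Y(s)=Y(t))=0$ for $s\ne t$, the occupation measure of $Y$ has no atoms, and both processes are continuous. With $\epsilon_i$ the sign of $y_i'$,
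\begin{equation}\label{decomp}
G_T(p)=\sum_{j=\tb}^m\frac{c_j(p)}{j!}\sqrt T\,\overline H_j+\sum_{i=1}^L\epsilon_i\beta_T(y_i(p)).
\end{equation}
The functions $c_j$ are $\mathcal C^1$.

Let $\beta$ be the centered Gaussian process with covariance $\int_\RR\E[\psi_y(Y(0))\psi_{y'}(Y(s))]ds$. The increments of $\beta$ over two intervals $I,I'$ have covariance $\iint_{I\times I'}\Gamma$, where $\Gamma=\int_\RR q_s\,ds$,
$$
q_s(y,y')=\pi_s(y,y')-\phi(y)\phi(y')\sum_{j\le m}\frac{\rho(s)^j}{j!}H_j(y)H_j(y'),
$$
and $\pi_s$ is the density of $(Y(0),Y(s))$. For $\beta_T$ the kernel is $\Gamma_T=\int(1-|s|/T)_+q_s\,ds$.

For $|s|\ge1$, Mehler's formula and \eqref{nondeg} show that $q_s$ and its gradient are $O(|\rho(s)|^{m+1})$. For $|s|\le1$, let $\phi_\sigma$ be the centered normal density with variance $\sigma^2$. With $\sigma=\sigma(s)$, $z=y-y'$ and $x=(y+y')/2$,
$$
\pi_s(y,y')-\sqrt{\phi(y)\phi(y')}\,\phi_\sigma(z)=\phi_\sigma(z)\Big[\phi_{\sqrt{1-\sigma^2/4}}(x)-\phi(x)e^{-z^2/8}\Big].
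$$
The bracket and its $x$-derivative are $O(\sigma^2+z^2)$, and its $z$-derivative is $O(|z|)$. The right side is therefore bounded and Lipschitz, uniformly in $s$. Consequently
\begin{equation}\label{gamma}
\Gamma(y,y')=\sqrt{\phi(y)\phi(y')}\,\cK(y-y')+\Gamma^0(y,y'),\qquad\Gamma_T=\Gamma+O(1/T),
\end{equation}
where $\Gamma^0$ is Lipschitz and $\cK(z)=\int_{-1}^1\phi_{\sigma(s)}(z)ds$. The kernel $\cK$ decreases in $|z|$, is smooth away from $0$, and is at most $C\log(e+1/|z|)$. For a step function $\omega$,
\begin{equation}\label{spectral}
\iint\omega(y)\omega(y')\cK(y-y')\,dy\,dy'=\int_0^\infty|\widehat\omega(\lambda)|^2v(\lambda)\frac{d\lambda}\lambda .
\end{equation}
In particular, the increments of $\beta_T$ and $\beta$ over $I$ have variance $O(|I|^2\log(e+1/|I|))$. By Kolmogorov's criterion, $\beta$ is continuous and $\beta_T$ is tight. If $\alpha\tb>1$, (BM) then gives $G_T\tod G$ uniformly on $\cP'$, jointly with all the terms of \eqref{decomp}.

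For a fixed $M$, call a \emph{form} any linear functional
$$
\ell(u)=\sum_{i=1}^Ma_i\,\frac{u(z_i')-u(z_i)}{|z_i'-z_i|\vee h},\qquad|a_i|\le M .
$$

\begin{proposition}\label{approx}
For any nonempty families $\mathcal L_T$ of forms, the bounded Lipschitz distance between the laws of $\sup_{\ell\in\mathcal L_T}\ell(\beta_T)$ and $\sup_{\ell\in\mathcal L_T}\ell(\beta)$ tends to $0$.
\end{proposition}

The proof uses a martingale embedding, as in Eldan, Mikulincer and Zhai (2020), and the smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013) and Koike (2019). The essential input is Lemma~\ref{quad}.

\begin{proof}
\textbf{Step 1: finitely many forms.} Round all $a_i,z_i,z_i'$ to multiples of $T^{-3}$. The process $h\beta_T$ is the sample distribution function of $Y$ minus a function with Lipschitz norm $\OP(1)$. The squared sample mass of any grid cell is at most
$$
T^{-2}\iint\one_{\{|Y(s)-Y(t)|\le T^{-3}\}}ds\,dt,
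$$
whose mean is $O(T^{-3})$ by \eqref{nondeg}. Rounding therefore changes $\ell(\beta_T)$ by $\OP(h)$, uniformly in $\ell$. By Dudley's bound, the same holds for $\beta$, even in $L^2$. So we may assume that $\mathcal L_T=\{\ell_1,\dots,\ell_N\}$ with $N\le T^C$.

\textbf{Step 2: martingales with almost deterministic brackets.} Realize $Y$ as $Y_1$, where $Y_r(t)$ is centered Gaussian with $\E\,Y_r(s)Y_{r'}(t)=(r\wedge r')\rho(t-s)$. Let $(\mathcal F_r)_{0\le r\le1}$ be its filtration. Put $f_i(x)=\ell_i(\psi_\cdot(x))$, $w=\sqrt{1-r}$ and $u_i(r,x)=\E f_i(x+w\mathcal N)$. By It\^o's formula and the stochastic Fubini theorem, $M^i_r=\E[\ell_i(\beta_T)\mid\mathcal F_r]$ is a continuous martingale started at $0$, and $d\langle M^i,M^j\rangle_r=Q_r^{ij}dr$ with
$$
Q_r^{ij}=\frac1T\iint\rho(t-s)\,\partial_xu_i(r,Y_r(s))\,\partial_xu_j(r,Y_r(t))\,ds\,dt .
$$

We claim that $x\mapsto w\,\partial_xu_i(r,\sqrt r\,x)$ belongs to $C\mathcal A_T$. Its rank is at least $m$, because that of $f_i$ exceeds $m$. The polynomial part of $f_i$ has bounded coefficients. Each difference of indicators contributes to $w\,\partial_xu_i(r,x)$ a bounded multiple of
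$$
\frac{\phi((z-x)/w)-\phi((z'-x)/w)}{|z'-z|\vee h}.
$$
This function is bounded by $\min(\sqrt T,1/w)$ and has $L^1(dx)$ norm at most $1$. For $r\ge1/2$ the dilation by $\sqrt r$ changes this norm by a bounded factor. For $r\le1/2$ the function is bounded. The claim follows.

Since $Y_r$ has the law of $\sqrt r\,Y$, Lemma~\ref{quad} gives
$$
\E\max_{i,j}|Q_r^{ij}-\E Q_r^{ij}|\le\frac{C_qN^{2/q}T^{-c_1/\sqrt q}}{1-r}.
$$
For $q$ large, the numerator is at most a negative power of $T$. We use this bound for $r\le r_*=1-T^{-C'}$. On $[r_*,1]$ we use $|Q^{ij}|\le\sum_lQ^{ll}$ and the Cauchy--Schwarz bound
$$
\E\int_{r_*}^1Q_r^{ll}dr\le T\,\E\big(f_l(Y_1(0))-u_l(r_*,Y_{r_*}(0))\big)^2\le CT^2\sqrt{1-r_*}.
$$
Taking $C'$ large, we obtain
\begin{equation}\label{bracket}
\E\int_0^1\max_{i,j}|Q_r^{ij}-\E Q_r^{ij}|\,dr\le CT^{-c}.
\end{equation}

\textbf{Step 3: comparison.} Let $\chi$ be smooth with bounded derivatives, let $b=\log^2T$, and put $\Psi(x)=\chi(b^{-1}\log\sum_ie^{bx_i})$. The argument of $\chi$ is within $(\log N)/b=o(1)$ of $\max_i x_i$, and
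$$
\sum_{i,j}|\partial_{ij}\Psi|\le\|\chi''\|_\infty+2b\|\chi'\|_\infty .
$$
Let $\Psi_r$ be the convolution of $\Psi$ with the centered normal law of covariance $\int_r^1\E Q_{r'}dr'$. It\^o's formula gives
$$
\E\Psi(M_1)-\Psi_0(0)=\frac12\E\int_0^1\sum_{i,j}\partial_{ij}\Psi_r(M_r)\,(Q_r^{ij}-\E Q_r^{ij})\,dr,
$$
which tends to $0$ by \eqref{bracket}. By \eqref{gamma}, the covariance matrices of $M_1$ and $(\ell_i(\beta))_i$ differ entrywise by $O(1/T)$. Gaussian interpolation thus gives $\Psi_0(0)-\E\Psi((\ell_i(\beta))_i)\to0$. Both errors depend on $\chi$ only through $\|\chi'\|_\infty$ and $\|\chi''\|_\infty$. Smoothing a Lipschitz test function completes the proof.
\end{proof}

Including $-\ell$ with each $\ell$ covers suprema of absolute values. Step 1 and a union bound also give
\begin{equation}\label{union}
\sup_{\mathcal L_T}\Var\ell(\beta)\le s_T^2\quad\Longrightarrow\quad\sup_{\mathcal L_T}|\ell(\beta_T)|=\OP\big(s_T\sqrt{\log T}\big)+\oP(1).
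\end{equation}

\subsection{The difference quotients}

By \eqref{nondeg}, $v$ is bounded. No regularity of $\rho$ at $0$ is needed because $v$ is automatically almost decreasing. Indeed, for an integer $n\ge1$,
$$
v(n\lambda)=\frac{2\lambda}\pi\int_0^ne^{-\lambda^2n^2\sigma(s/n)^2/2}ds .
$$
On $[0,1]$ we use $n\sigma(s/n)\ge\sigma(s)$, which is the triangle inequality. On $[1,n]$ we use $n\sigma(s/n)\ge cs$. This gives $v(n\lambda)\le v(\lambda)+Ce^{-c\lambda^2}$. Since $v(\lambda)/\lambda$ decreases, the function $\overline v(\lambda)=\sup_{\lambda'\ge\lambda}v(\lambda')$ satisfies
\begin{equation}\label{mono}
\overline v(n\lambda)\le(1+1/n)\,v(\lambda)+Ce^{-c\lambda^2}.
\end{equation}
In particular, replacing $v$ by $\overline v$ in $\Theta_T$ changes it by $o(\Theta_T)+O(1)$.

Let $W_h$ be the stationary Gaussian process with spectral density
$$
\frac{v(\lambda)}{\lambda}\Big(\frac{\sin(\lambda h/2)}{\lambda h/2}\Big)^2\qquad\text{on }(0,\infty).
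$$
Its covariance $\cK_h$ is the convolution of $\cK$ with a symmetric triangular density, so it decreases in $|z|$. If $\Lambda_\infty<\infty$, let $W_0$ be the process with covariance $\cK$. The next lemma is the analogue of the formula for branching random walks with decreasing variances (Fang and Zeitouni, 2012).

\begin{lemma}\label{max}
If $\Theta_\infty=\infty$, then $\E\sup_JW_h\sim\Theta_T$ for every compact interval $J$ of positive length. If $\Theta_\infty<\infty$, then $\Lambda_\infty<\infty$ and $W_0$ has a continuous version.
\end{lemma}

\begin{proof}
An expected supremum increases with the spectral density, by Jensen's inequality. Frequencies below $1$ contribute a smooth process with bounded expected supremum.

\textbf{Upper bound.} Let $U_0,U_1,\dots$ be independent, where $U_j$ has spectral density $1/\lambda$ on $[e^j,e^{j+1}]$. The sum $U_0+\dots+U_j$ has variance $j+1$, and its derivative has standard deviation at most $e^{j+1}$. Cut $J$ into pieces of length $e^{-j-1}$. Gaussian concentration on each piece gives
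$$
\E\sup_J(U_0+\dots+U_j)\le\sqrt2\,(j+1)+C .
$$
By summation by parts, for any nonincreasing summable sequence $b_j\ge0$,
\begin{equation}\label{abel}
\E\sup_J\sum_jb_jU_j\le\sqrt2\sum_jb_j+Cb_0 .
\end{equation}
Taking $b_j=\overline v(e^j)^{1/2}\min(1,2e^{-j}/h)$ gives $\E\sup_JW_h\le(1+o(1))\Theta_T+C$.

If $\Theta_\infty<\infty$, then $\Lambda_\infty<\infty$ because $v$ is bounded. Apply \eqref{abel} with $b_j=\overline v(e^{j\vee k})^{1/2}$. As $k\to\infty$ the bound tends to $0$, since $\overline v(e^j)^{1/2}$ is monotone and summable. So the part of $W_0$ above frequency $e^k$ tends uniformly to $0$ in probability, and $W_0$ has a continuous version.

\textbf{Lower bound.} Fix a large integer $n$. Now let $U_j$ have spectral density $1/\lambda$ on $[n^j,n^{j+1}]$, again independently. Let $k$ be the largest integer with $n^{k+2}\le1/h$, and put $b_j^2=(1-1/n)\inf_{[n^j,n^{j+1}]}v$. The spectral density of $W_h$ dominates that of $\sum_{j=1}^kb_jU_j$. Using \eqref{mono} to compare band $j$ with band $j+2$, we get
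$$
\sqrt2\,\log n\sum_{j=1}^kb_j\ge(1-C/n)\,\Theta_T-C_n .
$$

Let $x_0$ be the left end of $J$, and let $x_j$ maximize $U_j$ on $[x_{j-1},x_{j-1}+n^{-j}]$. Then $x_k\in J$ and $0\le x_k-x_j\le2n^{-j-1}$. The point $x_{j-1}$ is independent of $U_j$, and $U_j$ has the law of $U_0(n^j\cdot)$. Hence
$$
\E\,U_j(x_k)\ge\E\sup_{[0,1]}U_0-\frac2n\E\sup_{[0,2]}|U_0'| .
$$
The last term is $O(\sqrt{\log n})$ by Dudley's bound. For $|z|\le1$, the covariance of $U_0$ is $\log\min(n,1/|z|)+O(1)$. By (DRZ), the right side is therefore at least $(\sqrt2-o(1))\log n$ as $n\to\infty$. Multiply by $b_j$, sum over $j$, let $T\to\infty$, and then let $n\to\infty$.
\end{proof}

Define
$$
Z_T(y)=\frac{\beta_T(y+h)-\beta_T(y)}h,\qquad E_T(y,x)=\frac{\beta_T(y+xh)-\beta_T(y)}h-xZ_T(y).
$$
For bounded $x$, both are forms in $\beta_T$. By \eqref{gamma} and \eqref{spectral},
\begin{equation}\label{varZ}
\Var Z_T(y)=\phi(y)\Lambda_T+O(1),\qquad\E\,Z_T(y)Z_T(y')=O(1)\quad\text{for fixed }y\ne y'.
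\end{equation}

\begin{lemma}\label{lin}
For each $M$ and $y$ we have $\sup_{|x|\le M}|E_T(y,x)|=\oP(\sqrt{\Lambda_T})$. Moreover, $\sup_y\sup_{|x|\le M}|E_T(y,x)|=\oP(\Theta_T)$.
\end{lemma}

\begin{proof}
The Gaussian counterpart of $E_T(y,x)$ is $\int\omega\,d\beta$ for a step function $\omega$. This function has integral $0$, height $O(1/h)$, and support within $O(h)$ of $y$. It satisfies $|\widehat\omega(\lambda)|\le C\min(\lambda h,1/(\lambda h))$. Use \eqref{gamma} and split \eqref{spectral} at $\lambda=T^{1/4}$. The variance is then at most
$$
s_T^2=C\overline v(T^{1/4})+Ch\log T .
$$
By \eqref{mono} with $n=1$, we have $\overline v(T^{1/4})\le2v(\lambda)+Ce^{-c\lambda^2}$ on $[1,T^{1/4}]$. Integrating this inequality and its square root against $d\lambda/\lambda$ gives
$$
s_T^2\le C\Lambda_T/\log T,\qquad s_T\le C\Theta_T/\log T .
$$
The second assertion follows from \eqref{union}.

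For fixed $y$, the increments in $x$ have variance at most $C|x-x'|\log T$. By Dudley's bound, the expected Gaussian supremum is $O\big((\Lambda_T\log\log T/\log T)^{1/2}\big)$. Proposition~\ref{approx} gives the first assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{th-point}}

Put $u=u_T(p)=F(\widehat\xi(p))$. With probability tending to $1$, we have $u\in\cP'$ and $\widehat F(\xi(u))=p$ for all $p\in\cP$. On this event,
\begin{equation}\label{ident}
p-u=hG_T(u),\qquad R_T(p)=h\big(G_T(p)-G_T(u)\big).
\end{equation}
Since $G_T$ is tight, $y_i(u)=y_i(p)+x_ih$ with $x_i=-y_i'(p)G_T(p)+\oP(1)$, uniformly in $p$. Inserting \eqref{decomp} in \eqref{ident} gives, again uniformly,
\begin{equation}\label{second}
TR_T(p)=G_T(p)D_T(p)+\oP(1)\Big(1+\sum_i|Z_T(y_i(p))|\Big)-\sum_i\epsilon_iE_T(y_i(p),x_i),
\end{equation}
where
$$
D_T(p)=\sum_{j=\tb}^m\frac{c_j'(p)}{j!}\sqrt T\,\overline H_j+\sum_{i=1}^L|y_i'(p)|\,Z_T(y_i(p)).
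$$
By \eqref{varZ} and Lemma~\ref{lin}, $TR_T(p)=G_T(p)D_T(p)+\oP(\sqrt{\Lambda_T})$ for fixed $p$.

$(i)$ If $\Lambda_\infty<\infty$, then $\cK$ and $\Gamma$ are continuous, so $\beta$ and $G$ are differentiable in mean square. By \eqref{gamma},
$$
\lim_{\delta\to0}\limsup_{T\to\infty}\E\Big(Z_T(y)-\frac{\beta_T(y+\delta)-\beta_T(y)}\delta\Big)^2=0 .
$$
With (BM), this shows that the finite-dimensional laws of $((\sqrt T\,\overline H_j)_j,\beta_T,Z_T)$ converge, with $Z_T$ tending to $\beta'$. Hence $(G_T(p),D_T(p))\tod(G(p),G'(p))$.

$(ii)$ The first sum in $D_T(p)$ is $\OP(1)$. Let $M_r$ be the martingale of Step 2 for the second sum, divided by $\sqrt{\nu(p)\Lambda_T}$. By \eqref{varZ}, $\E M_1^2\to1$.

Fix $r<1$. The corresponding function $u_1(r,\sqrt r\,\cdot)$ of Step 2 is bounded in $L^2(\phi)$ and has rank greater than $m$. Therefore $\E M_r^2=O(1/\Lambda_T)\to0$. The It\^o calculation of Step 3, applied on $[r,1]$ to $x\mapsto e^{\mathrm i\zeta x}$, together with \eqref{bracket}, gives
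$$
\E\big[e^{\mathrm i\zeta(M_1-M_r)}\mid\mathcal F_r\big]\to e^{-\zeta^2/2}\quad\text{in }L^1 .
$$
On the other hand,
$$
\E\big(G_T(p)-\E[G_T(p)\mid\mathcal F_r]\big)^2\le\int|\rho|^{\tb}\;\sum_j(1-r^j)\frac{c_j(p)^2}{j!},
$$
which tends to $0$ as $r\to1$, uniformly in $T$. It follows that $(G_T(p),M_1)\tod(G(p),\mathcal N)$ with independent components. \qed

\subsection{Proof of Theorem~\ref{th-unif} and Corollary~\ref{cor}}

$(i)$ By \eqref{gamma},
$$
\E(\beta'(y)-\beta'(y'))^2\le C\,\E(W_0(y)-W_0(y'))^2+C|y-y'| .
$$
By Lemma~\ref{max} and the Marcus--Shepp theorem, $\beta'$ has a continuous version. So $\beta$ and $G$ are $\mathcal C^1$. Apply Proposition~\ref{approx} to the forms $Z_T(y)-Z_T(y')$ with $|y-y'|\le\delta$. It shows that $Z_T$ is asymptotically equicontinuous. Hence $(G_T,D_T)\tod(G,G')$ uniformly on $\cP$, and we conclude by \eqref{second} and Lemma~\ref{lin}.

$(ii)$ We claim that, for each $a\in\RR^L$ and each interval $I\subset\cP$ of positive length,
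\begin{equation}\label{claim}
\frac1{\Theta_T}\sup_{p\in I}\sum_{i=1}^La_i\frac{Z_T(y_i(p))}{\sqrt{\phi(y_i(p))}}\stackrel{\mathbb P}{\longrightarrow}|a|,
\end{equation}
where $|a|$ is the Euclidean norm. By Proposition~\ref{approx}, we may replace $\beta_T$ by $\beta$. Call the resulting Gaussian process $X(p)$.

The sets $y_i(\cP)$ are at positive distance from each other. With $d(z)=\E(W_h(z)-W_h(0))^2$, formula \eqref{gamma} therefore gives
$$
\Big|\E(X(p)-X(p'))^2-\sum_ia_i^2\,d\big(y_i(p)-y_i(p')\big)\Big|\le C|p-p'|+Ch\log T .
$$
Since $d$ increases in $|z|$, the sum lies between $|a|^2d(c(p-p'))$ and $|a|^2d(C(p-p'))$.

Restrict $p$ to a grid of mesh $T^{-3}$, at a cost $o(1)$. The two errors on the right are absorbed by adding to either process an independent Brownian motion and independent normal variables of variance $Ch\log T$. These additions have bounded expected maximum. The Sudakov--Fernique inequality, used in both directions, and Lemma~\ref{max} give $\E\sup_IX=(|a|+o(1))\Theta_T$. Finally $\Var X(p)=O(\Lambda_T)=O(\Theta_T)$, so Gaussian concentration proves \eqref{claim}.

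In particular $\sup_\cP|Z_T\circ y_i|=\OP(\Theta_T)$. By \eqref{second} and Lemma~\ref{lin}, $TR_T=G_TD_T+\oP(\Theta_T)$ uniformly. Partition $\cP$ into short intervals. On each, freeze $G_T$ and the continuous coefficients $a_i=|y_i'|\sqrt{\phi(y_i)}$, for which $|a|^2=\nu$. Apply \eqref{claim} to $a$ and $-a$, and then let the mesh of the partition tend to $0$. Since $G_T$ is tight, this yields
$$
\frac T{\Theta_T}\sup_\cP|R_T|-\sup_\cP\sqrt\nu\,|G_T|\stackrel{\mathbb P}{\longrightarrow}0 ,
$$
which proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\int\rho^j\ge0$ for $j\ge\tb$. Also $\int\rho^j>0$ for all large $j$, since $\rho(0)=1$ and $\inf\rho>-1$. Infinitely many $c_j(p)$ are nonzero, because a nontrivial indicator is not a polynomial. The same is true of the $c_j'(p)$, because
$$
1+\sum_{j\ge1}c_j'(p)\frac{z^j}{j!}=e^{-z^2/2}\sum_i|y_i'(p)|\,\phi(y_i(p))\,e^{zy_i(p)}
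$$
is not a polynomial. So $G(p)$ has positive variance, and so does $G'(p)$ when it exists.

Part $(i)$ holds because $v$ is bounded. Part $(ii)$ follows from
$$
\int_0^\infty v(\lambda)\frac{d\lambda}\lambda=\frac1{\sqrt\pi}\int_0^1(1-\rho(s))^{-1/2}ds .
$$
For $(iii)$, if $\Theta_\infty=\infty$ then $\sqrt{\Lambda_T}=o(\Theta_T)$. Any normalization that keeps the supremum tight then sends each $R_T(p)$ to $0$. For $(iv)$, dominated convergence gives $v(\lambda)\to2\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-mesh}}

Replace $dt$ by $\Delta\sum_i\delta_{i\Delta}$ in the definitions of $V$, $Q$, $\beta_T$ and $\overline H_j$.

\textbf{Step 1: the Gaussian approximation.} Lemma~\ref{local} remains true. Indeed, the diagonal adds $O(\Delta\sqrt T)=O(\log T)$ to $\E V^2$, and the number $\delta$ in its proof exceeds $\Delta$. The proofs of Lemma~\ref{quad} and of \eqref{bracket} are then unchanged. In the rounding step, the sample mass of a cell is now at most $1/n+\OP(T^{-3/2})$, which adds an error $O(T/n)=o(1)$. So Proposition~\ref{approx} and \eqref{union} hold with $\beta$ replaced by the Gaussian process having the covariance of $\beta_T$.

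The calculation leading to \eqref{gamma} now gives the kernel
$$
\Delta\,\phi(y)\,\delta_0(y-y')+\sqrt{\phi(y)\phi(y')}\,\cK^\Delta(y-y')+O(1),\qquad\cK^\Delta(z)=2\Delta\sum_{1\le j\le1/\Delta}\phi_{\sigma(j\Delta)}(z).
$$
Let $|z|\le1$ and $\zeta=|z|\vee\Delta$, and let $A$ be large. The terms with $j\Delta\le A\zeta$ or $j\Delta\ge1/A$ contribute $O(A)$. For the others, $j\Delta\,\phi_{\sigma(j\Delta)}(z)$ is close to $\kappa$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{Kdelta}
|\cK^\Delta(z)-2\kappa\log(1/\zeta)|\le\varepsilon\log(1/\zeta)+C_\varepsilon .
\end{equation}

We still have $G_T\tod G$ uniformly. At each $p$, the sampled and continuous versions differ by $o(1)$ in $L^2$: this holds in each Hermite order by convergence of Riemann sums, and the tails of the expansion are uniformly small. Increments of $\beta_T$ over intervals with $|I|\ge h$ have variance $O(|I|^{3/2})$, so Kolmogorov's criterion applies on the grid of mesh $h$. Shorter increments are uniformly $\OP(h\log T)$ by \eqref{union}.

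\textbf{Step 2: the local process.} For $|x|\le M$ put
$$
X_T(p,x)=\frac1{h\sqrt{\log T}}\sum_i\epsilon_i\big[\beta_T(y_i(p))-\beta_T(y_i(p-xh))\big].
$$
Almost surely the sample has no ties in $\mathcal V$. So the jumps of $\widehat F$ affect $R_T$ only by $O(1/n)=o(1/T)$. By \eqref{decomp} and \eqref{ident}, uniformly in $p$,
\begin{equation}\label{RX}
\frac{TR_T(p)}{\sqrt{\log T}}=X_T(p,x_T(p))+\oP(1),\qquad x_T(p)=G_T(p)+\oP(1).
\end{equation}

Put $s(p,x)^2=\gamma|x|+\kappa\nu(p)x^2$. From \eqref{Kdelta} and $\sum_i\phi(y_i)|y_i'|=1$ we obtain, uniformly,
\begin{align}
\Var X_T(p,x)&=s(p,x)^2+o(1),\label{m1}\\
\E\,X_T(p,x)X_T(p',x)&=\kappa\nu(p)x^2\,\frac{\log|p-p'|}{\log h}+o(1)\qquad(|p-p'|\ge4Mh),\label{m2}\\
\E\big(X_T(p,x)-X_T(p',x')\big)^2&\le C\big(|x-x'|+|p-p'|/h\big).\label{m3}
\end{align}
Let $X$ be the Gaussian counterpart of $X_T$.

\textbf{Step 3: the pointwise law.} By \eqref{m3}, Dudley's bound and Proposition~\ref{approx}, $X_T(p,\cdot)$ is asymptotically equicontinuous. For fixed $x$, the martingale argument of Theorem~\ref{th-point}$(ii)$ and \eqref{m1} give
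$$
(G_T(p),X_T(p,x))\tod(G(p),s(p,x)\mathcal N).
$$
In \eqref{RX}, replace $x_T(p)$ by $G_T(p)$ rounded to a multiple of $\delta$, and let $\delta\to0$. This proves the first assertion.

\textbf{Step 4: the uniform law.} Fix $x$ and an interval $I\subset\cP$. By \eqref{m3}, the supremum of $|X(\cdot,x)|$ over a piece of length $h$ has bounded mean. Concentration and a union bound over the $O(\sqrt T)$ pieces give
$$
\sup_I|X(\cdot,x)|\le\big(\max_Is(\cdot,x)+\oP(1)\big)\sqrt{\log T}.
$$
On the grid of mesh $4Mh$ in $I$, \eqref{m1} and \eqref{m2} give, for $p\neq p'$,
$$
\E(X(p,x)-X(p',x))^2\ge2\min_Is(\cdot,x)^2\Big(1-\frac{\log|p-p'|}{\log h}\Big)-o(1).
$$
Up to $o(1)$, the right side is the variance of the increment of $\min_Is(\cdot,x)\,U/\sqrt{\log(1/h)}$, where $U$ has spectral density $1/\lambda$ on $[1,1/h]$. Add independent normal variables of variance $o(1)$ to $X$. The Sudakov--Fernique inequality, (DRZ) and concentration then give
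$$
\sup_I|X(\cdot,x)|\ge\big(\min_Is(\cdot,x)-\oP(1)\big)\sqrt{\log T}.
$$

Both bounds pass to $X_T$ by Proposition~\ref{approx}. By \eqref{m3} and \eqref{union}, changing $x$ by at most $\delta$ changes $X_T$ by $\OP(\sqrt{\delta\log T})$, uniformly in $p$. Partition $\cP$ into intervals on which $x_T$ varies by at most $\delta$ with high probability, and freeze $x_T$ on each at a multiple of $\delta$. Letting $\delta$ and the mesh tend to $0$ in \eqref{RX} yields
$$
\frac T{\log T}\sup_\cP|R_T|-\sup_{p\in\cP}s(p,G_T(p))\stackrel{\mathbb P}{\longrightarrow}0 ,
$$
which proves the second assertion. \qed

\subsection{Proof of Theorem~\ref{th-long}}

By \eqref{hyporho}, $\overline H_{\tb}=\OP(r_T)$ and $\overline H_j=\oP(r_T)$ for $j>\tb$. The tightness of $\beta_T$, the bound \eqref{union} and the identities \eqref{ident} do not require $\alpha\tb>1$. By \eqref{decomp},
$$
p-u=c_{\tb}(p)\overline H_{\tb}/\tb!+\oP(r_T)
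$$
uniformly in $p$. Every form has variance $O(\log T)$, so \eqref{union} bounds all forms in $\beta_T$ by $\OP(\log T)$. Hence, uniformly in $p$,
$$
R_T(p)=\sum_{j=\tb}^m\frac{c_j(p)-c_j(u)}{j!}\overline H_j+\OP(h\,r_T\log T).
$$
The result follows, since the $c_j$ are $\mathcal C^1$ and $h\log T=o(r_T)$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ancona, M. and Letendre, T. (2021). Zeros of smooth stationary Gaussian processes. \emph{Electron. J. Probab.} 26.
\item Bahadur, R.R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37.
\item Berman, S.M. (1969). Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 137.
\item Berman, S.M. (1970). Occupation times of stationary Gaussian processes. \emph{J. Appl. Probab.} 7.
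\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13.
\item Campese, S., Nourdin, I. and Nualart, D. (2020). Continuous Breuer--Major theorem: tightness and nonstationarity. \emph{Ann. Probab.} 48.
\item Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\item Coeurjolly, J.-F. (2008a). Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.} 36.
\item Coeurjolly, J.-F. (2008b). Bahadur representation of sample quantiles for functional of Gaussian dependent sequences under a minimal assumption. \emph{Statist. Probab. Lett.} 78; arXiv:math/0702440.
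\item Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, L. (2006). Strong invariance principles for sequential Bahadur--Kiefer and Vervaat error processes of long-range dependent sequences. \emph{Ann. Statist.} 34.
\item Ding, J., Roy, R. and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} 45.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\item Fang, M. and Zeitouni, O. (2012). Branching random walks in time inhomogeneous environments. \emph{Electron. J. Probab.} 17.
\item Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42.
\item Ho, H.-C. and Hsing, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. \emph{Ann. Statist.} 24.
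\item Kevei, P. and Mason, D.M. (2016). Bahadur--Kiefer representations for time dependent quantile processes. arXiv:1606.06045.
\item Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38.
\item Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}. Cambridge Univ. Press.
\item Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} 47.
\item Kratz, M. (2006). Level crossings and other level functionals of stationary Gaussian processes. \emph{Probab. Surv.} 3.
\item Kulik, R. (2007). Bahadur--Kiefer theory for sample quantiles of weakly dependent linear processes. \emph{Bernoulli} 13.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
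\item Sk\"old, M. and H\"ossjer, O. (1999). On the asymptotic variance of the continuous-time kernel density estimator. \emph{Statist. Probab. Lett.} 44.
\item Taqqu, M.S. (1977). Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. \emph{Z. Wahrsch. Verw. Gebiete} 40.
\item Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\item Wu, W.B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. \emph{Ann. Statist.} 33.
\end{list}}

\end{document}
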